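\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[New Q-Newton's method Backtracking: a short proof]{New Q-Newton's method Backtracking for Morse functions: a short proof, no stable manifolds, and two necessary corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Backtracking line search, Morse functions, Newton's method, Rate of convergence, Saddle points}

\begin{document}

\begin{abstract}
In 2021, T. T. Truong introduced New Q-Newton's method Backtracking and stated a global convergence theorem for Morse functions. We give a short proof whose tools are Taylor's formula, the inverse function theorem and Fubini's theorem.

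{\bf Theorem.} Let $f:\R^m\to\R$ be a $C^3$ Morse function. Run the method with an Armijo constant less than $1/2$, with random Hessian shifts, and with steps truncated at a random radius or not truncated. For almost every initial point, the iterates either tend to infinity or converge {\bf quadratically} to a {\bf local minimum}. If $f$ has compact sublevels, they converge.

The original statement has Armijo constant $1/2$ and radius $1$. We show by two examples, which the proof does not use, that each of these two choices makes the statement false.
\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^m\to\R$ be a $C^3$ function, and write $g=\nabla f$ and $H=\nabla^2f$. A critical point is {\bf non-degenerate} if $H$ is invertible there. Such a point is a local minimum if $H$ is positive definite, and is called a {\bf saddle point} otherwise. The function is {\bf Morse} if it has no degenerate critical points. Newton's method $x\mapsto x-H^{-1}g$ converges near every non-degenerate critical point $x_\infty$, and does so {\bf quadratically}: $\|x_{n+1}-x_\infty\|=O(\|x_n-x_\infty\|^2)$. Thus it does not distinguish minima from saddle points. Away from critical points it need not decrease $f$.

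New Q-Newton's method \cite{NQN} addresses the first defect by shifting the Hessian and taking its absolute value $|A|=(A^2)^{1/2}$. Fix $\alpha>0$. For $\delta\in\R$ put
\[
h=\|g\|^{1+\alpha},\qquad A_\delta=H+\delta h\,Id,\qquad w_\delta=|A_\delta|^{-1}g .
\]
The function $h$ is $C^1$, and the square root is smooth on positive definite matrices. Hence $w_\delta$ is $C^1$ on the open set where $A_\delta$ is invertible.

Truong \cite{T21} addressed the second defect by adding Armijo's line search \cite{Armijo}. His method is the iteration $x_{n+1}=F(x_n)$ of Algorithm \ref{alg}, with Armijo constant $c=1/2$ and truncation radius $\rho=1$. The vector written $pr_{A,+}(v)-pr_{A,-}(v)$ in \cite{T21} is $|A|^{-1}g$.

\medskip
\begin{algorithm}[H]
Given: distinct $\delta_0,\dots,\delta_m\in\R$, $\alpha>0$, $0<c\le 1/2$ and $0<\rho\le\infty$\;
$\kappa:=\frac12\min_{i\ne j}|\delta_i-\delta_j|$\;
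\eIf{$g(x)=0$}{$F(x):=x$\;}{
$j:=$ the least index such that all eigenvalues of $|A_{\delta_j}(x)|$ are $\ge\kappa h(x)$\;
$w:=w_{\delta_j}(x)$ and $\widehat w:=w/\max\{1,\|w\|/\rho\}$\;
$\gamma:=$ the largest of $1,\frac12,\frac14,\dots$ with $f(x-\gamma\widehat w)-f(x)\le-c\gamma\ip{\widehat w}{g(x)}$\;
$F(x):=x-\gamma\widehat w$\;}
\caption{One step of New Q-Newton's method Backtracking}\label{alg}
\end{algorithm}
\medskip

The index $j$ exists because the $m+1$ open intervals of radius $\kappa h$ about the points $-\delta_jh$ are disjoint, so one of them contains no eigenvalue of $H$. The step size $\gamma$ exists because $\ip{\widehat w}{g}>0$.

We say that a statement holds for {\bf generic hyperparameters} if it holds whenever the $\delta_j$ avoid a countable set (depending on $f$ and $\alpha$) and $\rho$ avoids a countable subset of $(0,\infty)$ (depending also on the $\delta_j$). Hyperparameters drawn independently from continuous distributions are almost surely generic. The value $\rho=\infty$ is never excluded.

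\begin{theorem}\label{Theorem1}
Let $f$ be $C^3$, and let $\{x_n\}$ be an orbit of $F$.

1) The values $f(x_n)$ do not increase, and every cluster point of $\{x_n\}$ is a critical point.

2) If some cluster point is non-degenerate, then $\{x_n\}$ converges to it, at least linearly.

3) A non-degenerate local minimum attracts all nearby initial points. If $c<1/2$, the convergence is quadratic.

4) For generic hyperparameters, the initial points whose orbits converge to a saddle point form a set of Lebesgue measure $0$.
\end{theorem}

The main theorem follows at once.

\begin{theorem}\label{Theorem2}
Let $f$ be a $C^3$ Morse function, and let the hyperparameters be generic. For almost every $x_0$, either $\|x_n\|\to\infty$, or $\{x_n\}$ converges to a {\bf local minimum}. The convergence is {\bf quadratic} if $c<1/2$, and at least linear if $c=1/2$. If $f$ has compact sublevels, the first alternative does not occur.
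\end{theorem}

Theorem 1.2 of \cite{T21} has the same hypotheses on $f$. It asserts these conclusions, quadratic rate included, for random $\delta_j$ with $c=1/2$ and $\rho=1$. We do not prove that literal statement, because it is false. Neither the condition on $c$ nor the condition on $\rho$ can be dropped from Theorem \ref{Theorem2}.

\begin{theorem}\label{Theorem3}
Fix $\alpha>0$.

1) Let $c=1/2$ and $f(x)=e^{-x}+x$. For any $\delta_0,\delta_1,\rho$ and all small $x_0>0$, we have $x_n\to0$ and $x_{n+1}/x_n\to1/2$.

2) Let $\rho=1$ and $0<c\le1/2$. There are a $C^3$ Morse function on $\R^{45}$ with compact sublevels, a set $K$ of positive measure, and $\epsilon>0$ with the following property. For all distinct $\delta_0,\dots,\delta_{45}\in(-\epsilon,\epsilon)$, every orbit starting in $K$ converges to a saddle point.
\end{theorem}

The closest earlier arguments are those of \cite{T21} and of its successor \cite{T22}. For convergence, they embed $\R^m$ in projective space and appeal to earlier work on cluster sets. For saddle points and the rate, \cite{T21} refers to the theory of New Q-Newton's method \cite{NQN}, where saddle avoidance rests on the stable--center manifold theorem. Here convergence comes from a three-line argument in one ball. A single pair of inequalities then gives local saddle avoidance, the linear rate and attraction to minima. No invariant manifold is constructed, and $F$ may be discontinuous arbitrarily near the saddle point.

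Several ingredients are known. Lemma \ref{Lemma1} is the Taylor computation of \cite{T21}, with room left for the error term. The role of $c<1/2$ is classical \cite{DM}, and \cite{T22} uses $c=1/3$. An adjustable truncation appears in \cite{FHTW}. Parts 1) and 2) of Theorem \ref{Theorem1} use standard arguments on line searches \cite{Bertsekas} and on isolated cluster points \cite{MS}. Lemma \ref{Lemma2} combines the usual invariant cone of hyperbolic dynamics with a count of step size sequences. Making the Jacobian non-zero through its rational dependence on a random $\delta$ is an idea of \cite{NQN}. Mu\c{s}at and Boumal \cite{MB} treat a line search as countably many maps, each pulling null sets back to null sets for a generic step length. Lemma \ref{Lemma3} uses both ideas.

Section \ref{Section2} contains the whole proof of Theorems \ref{Theorem1} and \ref{Theorem2}, followed by some variants. Section \ref{Section3} proves Theorem \ref{Theorem3}; it serves only to justify the two corrections. The last section draws conclusions.

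\section{Theoretical guarantees and Variants}\label{Section2}

\subsection{Theoretical guarantees}

We need three lemmas. In the first two, $0$ is a non-degenerate critical point, $A=A_{\delta_0}$ and $w=w_{\delta_0}$. Write $x=x^++x^-$ for the splitting into the positive and negative eigenspaces of $H(0)$. Since $g(0)=0$, we have
\[
w(0)=0,\qquad Dw(0)x=|H(0)|^{-1}H(0)x=x^+-x^- .
\]

\begin{lemma}\label{Lemma1}
Near $0$ we have $F(x)=x-\gamma(x)w(x)$ with $\gamma(x)\in\{1,\frac12\}$. If $c<1/2$, then $\gamma(x)=1$.
\end{lemma}

\begin{proof}
Put $\gamma(0)=1$. As $x\to0$ we have $A\to H(0)$, $h\to0$ and $w\to0$, so the algorithm takes $j=0$ and $\widehat w=w$. The number $\ip wg=\ip{|A|w}{w}$ is at least $\ip{Aw}{w}$ and is comparable to $\|w\|^2$. Hence
\begin{align*}
f(x-\gamma w)-f(x)&=-\gamma\ip wg+\tfrac{\gamma^2}{2}\ip{Aw}{w}+o(\|w\|^2)\\
&\le-\bigl(1-\tfrac\gamma2-o(1)\bigr)\gamma\ip wg .
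\end{align*}
So $\gamma=\frac12$ passes the test, and $\gamma=1$ passes it if $c<1/2$.
\end{proof}

\begin{lemma}\label{Lemma2}
Let $|x|=\max\{\|x^+\|,\|x^-\|\}$ and $B=\{|x|<r\}$, with $r$ small. Let $\mathcal S$ be the set of points whose orbits stay in $B$. Then $|F(x)|\le0.6|x|$ on $\mathcal S$. If $0$ is a local minimum, then $\mathcal S=B$. If $0$ is a saddle point, then $\mathcal S$ is null.
\end{lemma}

\begin{proof}
Choose $r$ so that, on $B$, Lemma \ref{Lemma1} holds and $w-Dw(0)$ is $0.1$-Lipschitz for $|\cdot|$. Let $x,y\in B$ and $\gamma\in\{1,\frac12\}$. Put $d=x-y$ and $\tilde d=d-\gamma(w(x)-w(y))$. Then $\tilde d$ is within $0.1|d|$ of $(1-\gamma)d^++(1+\gamma)d^-$, so
\begin{equation}\label{cone}
\|\tilde d^+\|\le0.6|d|,\qquad \|\tilde d^-\|\ge1.5\|d^-\|-0.1|d| .
\end{equation}
Call $d$ \emph{vertical} if $|d|=\|d^-\|$. By \eqref{cone}, if $d$ is vertical, then $\tilde d$ is vertical and $|\tilde d|\ge1.4|d|$.

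Taking $y=0$, we see that an orbit which stays in $B$ contains no non-zero vertical vector. Thus $|F(x)|=\|F(x)^+\|\le0.6|x|$ on $\mathcal S$. At a local minimum there is no negative part, so \eqref{cone} gives $F(B)\subset B$.

At a saddle point, let $\ell$ be any line parallel to an eigenvector of $H(0)$ with negative eigenvalue. If $x,y\in\mathcal S\cap\ell$ have the same first $n$ step sizes, then
\[
1.4^n|x-y|\le|F^n(x)-F^n(y)|\le2r\cdot0.6^n .
\]
So $\mathcal S\cap\ell$ is covered by $2^n$ intervals of length $2r(3/7)^n$. Their total length tends to $0$. Since $F$ is a Borel map, $\mathcal S$ is a Borel set, and it is null by Fubini's theorem.
\end{proof}

\begin{lemma}\label{Lemma3}
For generic hyperparameters, the preimage under $F$ of a null set is null.
\end{lemma}

\begin{proof}
Put $u_\delta=w_\delta/\|w_\delta\|$. At each point, $F$ agrees with the identity or with one of the countably many $C^1$ maps
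\[
id-\gamma w_{\delta_j},\qquad id-\gamma\rho\,u_{\delta_j}\qquad(0\le j\le m,\ \gamma=1,\tfrac12,\tfrac14,\dots),
\]
defined where $g\ne0$ and $A_{\delta_j}$ is invertible. The second kind is absent if $\rho=\infty$. By the inverse function theorem, it suffices that each map have non-zero Jacobian determinant almost everywhere.

If each point of $\R^m$ lies in only finitely many members of a family of Borel sets, then all but countably many members are null. Indeed, otherwise infinitely many would have measure at least some $\epsilon>0$ inside one ball, and their upper limit would be non-empty. So it suffices to fix $x$ and $\gamma$, and to show that the first Jacobian vanishes for only finitely many $\delta$, and the second, for given $\delta$, for only finitely many $\rho$.

The second, $\det(Id-\gamma\rho Du_\delta(x))$, is a polynomial in $\rho$ with constant term $1$.

For the first, let $\delta$ run through one of the finitely many intervals on which $R=A_\delta(x)^{-1}$ exists. No eigenvalue changes sign there, so the germ at $x$ of the sign matrix $S=|A_\delta|^{-1}A_\delta$ does not depend on $\delta$. Differentiating $w_\delta=SA_\delta^{-1}g$ at $x$ in any direction gives
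\[
\partial w_\delta=(\partial S)Rg+SR\,\partial g-SR(\partial H+\delta\,\partial h\,Id)Rg .
\]
The right side is a rational function of $\delta$. This rational function tends to $0$ at infinity, because $h(x)>0$ gives $R=O(1/\delta)$. So on our interval $\det(Id-\gamma Dw_\delta(x))$ agrees with a rational function that tends to $1$ at infinity, and it has finitely many zeros.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem1}]
1) Descent is enforced by the line search. Suppose that $g\ne0$ on a compact neighbourhood $V$ of a cluster point $x_\infty$. On $V$, the eigenvalues of the selected matrix $|A_{\delta_j}|$ lie between two positive constants. Hence $\widehat w$ is bounded, and there are $a,C>0$ such that on $V$, for $0<\gamma\le1$,
\[
\ip{\widehat w}{g}\ge a,\qquad f(x-\gamma\widehat w)-f(x)\le-\gamma\ip{\widehat w}{g}+C\gamma^2 .
\]
Every $\gamma\le a/(2C)$ passes the test, so each visit to $V$ lowers $f$ by at least a fixed positive amount. There are infinitely many visits, yet $f(x_n)\ge f(x_\infty)$ for all $n$. This is a contradiction.

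2) Let $V$ be a closed ball about the non-degenerate cluster point $x_\infty$, containing no other critical point. By 1), the terms $x_n$ lying in $V$ converge to $x_\infty$. By Lemma \ref{Lemma1}, so do their successors, which therefore eventually lie in $V$. Thus the sequence eventually stays in $V$, and it converges to $x_\infty$. Lemma \ref{Lemma2} gives the rate.

3) Attraction is in Lemma \ref{Lemma2}. Place the minimum at $0$. If $c<1/2$, then near $0$ we have $\gamma=1$ and $|A|=A$, so
\[
F(x)=A^{-1}(Hx-g+\delta_0hx)=O(\|x\|^2).
\]

4) Saddle points are isolated, so there are countably many. An orbit converging to one of them starts in $\bigcup_nF^{-n}(\mathcal S)$. This set is null by Lemmas \ref{Lemma2} and \ref{Lemma3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem2}]
Unless $\|x_n\|\to\infty$, the orbit has a cluster point. By parts 1) and 2) of Theorem \ref{Theorem1}, it converges to a critical point, at least linearly. By part 4), for almost every $x_0$ the limit is a local minimum, and part 3) gives the quadratic rate when $c<1/2$. If the sublevel $\{f\le f(x_0)\}$ is compact, the orbit is bounded.
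\end{proof}

\subsection{Variants}

The case $\rho=\infty$ is the variant called Backtracking S in \cite{T21}. For it, only the $\delta_j$ have to be generic. The first alternative in \cite[Theorem 2.4]{T21} is $\limsup\|x_n\|=\infty$, which Theorem \ref{Theorem2} improves to $\lim\|x_n\|=\infty$.

If $c<1/2$, the proof is unchanged when the line search shrinks $\gamma$ by any fixed factor instead of $1/2$.

Genericity of $\rho$ can be seen as genericity of the unit of length. For $\alpha=1$, the value used in the experiments of \cite{T21}, the dilation $x\mapsto\rho x$ conjugates the method with radius $1$ for $f(\rho\,\cdot)$ to the method with radius $\rho$ for $f$.

\section{Examples}\label{Section3}

\subsection{The Armijo constant}

\begin{proof}[Proof of part 1) of Theorem \ref{Theorem3}]
The function $f(x)=e^{-x}+x$ is Morse with compact sublevels, and $0$ is its only critical point. Near $0$ we have $f'=Aw$, $w=x+o(x)$ and $f''-A=O(|x|^{1+\alpha})$. Since $f'''(0)=-1$,
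\[
f(x-w)-f(x)+\tfrac12wf'(x)=\tfrac12(f''-A)w^2+\tfrac16w^3+o(x^3)=\tfrac16x^3+o(x^3).
\]
So $\gamma=1$ is rejected for all small $x>0$. By Lemma \ref{Lemma1}, $F(x)=x/2+o(x)$, which is again small and positive.
\end{proof}

\subsection{The truncation radius}

We build a function for which the truncated step sends a Cantor set of positive measure into a hypersurface, for all small $\delta_0$ at once. This is a system of equations on the $2$-jet of $f$.

A \emph{jet} is a tuple $J=(x,\zeta,g,H)$ consisting of a point, a value, a gradient and a Hessian. Given a symmetric trilinear form $T$ and $v\in\R^m$, define a tangent vector to the space of jets by
\[
X_v=\bigl(v,\ \ip gv,\ Hv,\ T(v,\cdot,\cdot)\bigr).
\]
The next lemma is in the spirit of the Lusin type theorems of \cite{Alberti,AMM}. It uses Whitney's extension theorem \cite{Whitney}, in the following form. Let $Q_x$, for $x$ in a compact set $K$, be polynomials of degree at most $3$. Suppose that $D^l(Q_x-Q_y)(y)=o(\|x-y\|^{3-l})$ for $0\le l\le3$, uniformly as $\|x-y\|\to0$. Then some $f\in C^3(\R^m)$ has Taylor polynomial $Q_x$ at every $x\in K$.

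\begin{lemma}\label{Lemma4}
Let $\mathcal M$ be a non-empty smooth manifold of jets. Suppose that $T=T_J$ can be chosen smoothly on $\mathcal M$ so that every $X_v$ is tangent to $\mathcal M$. Then there are $f\in C^3(\R^m)$ and a compact set $K$ of positive measure on which the jets of $f$ lie in $\mathcal M$.
\end{lemma}

\begin{proof}
Take $J_0\in\mathcal M$, and a cube of small side $r$ centered at the base point of $J_0$. In each coordinate form a Cantor set, by removing the middle fraction $(n+2)^{-2}$ of each interval of generation $n\ge0$. Let $K$ be the product. The cubes of generation $n$ have side between $r2^{-n-1}$ and $r2^{-n}$, so $K$ has positive measure.

Attach $J_0$ to the first cube. Pass from the jet of a cube to the jet of each child by following $X_v$ for time $1$, where $v$ joins their centers. For small $r$ these paths stay in a compact subset of $\mathcal M$. They converge to a jet $J(x)\in\mathcal M$ over each $x\in K$.

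For $J\in\mathcal M$ with base point $b$, let $Q_J$ be the cubic polynomial with $3$-jet $(J,T_J)$ at $b$. When $J$ follows $X_v$, the derivative of $Q_J(y)$ is $\frac16(X_vT)(y-b,y-b,y-b)$, since the other terms cancel in pairs. Let $x\ne y$ in $K$, and let the last cube containing both have generation $n$. Then $J(x)$ and $J(y)$ are joined by paths over this cube with $\sum\|v\|=O(2^{-n})$. Hence
\[
D^l(Q_{J(x)}-Q_{J(y)})(y)=O(2^{-n(4-l)}),\qquad\text{while}\quad\|x-y\|\ge\frac{r2^{-n-1}}{(n+2)^2}.
\]
So Whitney's theorem applies.
\end{proof}

Now let $m=45$, with coordinates $\xi_a$ and basis $e_a$. The indices $i,k$ run from $1$ to $5$, and $\mu,\nu$ from $6$ to $45$. Let $E$ be spanned by the $e_i$, and $E'$ by the $e_\mu$. List the $20$ monomials of degree $1$ or $2$ in $\xi_1,\dots,\xi_5$, each twice, as $M_6,\dots,M_{45}$. Two indices with the same monomial are called \emph{twins}. Put
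\[
P=\sum_\mu\xi_\mu M_\mu,\qquad (\lambda_1,\dots,\lambda_5)=(-2,-1,1,2,3).
\]
For the twins with monomial $\xi_i^s$, let $\lambda_\mu$ take the two values $\lambda_i\pm s/10$. Choose the remaining $\lambda_\mu$ so that all $\lambda_a$ are distinct and non-zero. Our base jet is
\[
J_0=\bigl(0,\ 0,\ e_1+\dots+e_5,\ \mathrm{diag}(\lambda_a)\bigr).
\]
For jets near $J_0$, let $\lambda_a$ and $e_a$ denote the smoothly continued eigenvalues and unit eigenvectors of $H$. Put $\bar g=\sum_i\mathrm{sign}(\lambda_i)\ip g{e_i}e_i$ and
\begin{gather*}
\pi(t)=\prod_i(t+\lambda_i),\qquad p(t)=\pi(t)(H+t)^{-1}\bar g,\\
R_i=\sum_{a\ne i}\frac{e_ae_a^T}{\lambda_i-\lambda_a},\qquad n_i^\pm=\nabla P(x\pm e_i),\qquad v_i^\pm=R_in_i^\pm .
\end{gather*}
Thus $p$ is a vector polynomial of degree $4$, and $p(-\lambda_i)$ is a non-zero multiple of $e_i$. A variation $\dot H$ of $H$ produces $\dot e_i=R_i\dot He_i$.

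Expand $P(x+u)=\sum_{l=0}^3P_l(u)$ into homogeneous parts in $u$. Let $\mathcal P_n$ be the space of polynomials in $t$ of degree at most $n$. Define $\mathcal M$ by the equations
\begin{align*}
&\text{(a)}\quad \ip g{e_\mu}=0,\\
&\text{(b)}\quad \Phi_s:=\|p\|^2P_{s-1}(p)+P_{s+1}(p)=0\ \text{ in }\mathcal P_{4s+4}\quad(s=1,2),\\
&\text{(c)}\quad \Psi_i:=\ip{n_i^+}{R_in_i^-}=0 .
\end{align*}
By (a), $|H+t|^{-1}g=p(t)/\pi(t)$ for small $t$. By (b), a unit step along this vector lands in $\{P=0\}$, because
\begin{equation}\label{land}
P\bigl(x\pm p/\|p\|\bigr)=\Phi_1/\|p\|^2\pm\Phi_2/\|p\|^3 .
\end{equation}
Equation (c) is a compatibility condition.

At $J_0$ the polynomial $p$ has values in $E$, and $n_i^\pm=\sum_\mu M_\mu(\pm e_i)e_\mu$. The contributions of twins to $\Psi_i$ cancel, so $J_0\in\mathcal M$. Also, the ten vectors $v_i^\pm$ are independent at $J_0$.

\begin{lemma}\label{Lemma5}
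Near $J_0$, the set $\mathcal M$ satisfies the hypotheses of Lemma \ref{Lemma4}.
\end{lemma}

\begin{proof}
Let $\Theta$ collect the left sides of (a), (b) and (c). We must solve $X_{e_a}\Theta=0$ for all $a$, which is an inhomogeneous linear system for $T$. A \emph{relation} is a family of linear functionals $\ell^a$ such that
\begin{equation}\label{rel}
\sum_a\ell^a\bigl(\partial_H\Theta[T(e_a,\cdot,\cdot)]\bigr)=0\quad\text{for all symmetric }T .
\end{equation}

{\bf Step 1: five relations.} By \eqref{land} at $t=-\lambda_i$, the functions $\theta_i^\pm=P(x\pm e_i)$ are non-trivial combinations of the components of $\Theta$, with smooth coefficients. We have $X_v\theta_i^\pm=\ip{n_i^\pm}{v}\pm T(v,e_i,v_i^\pm)$. So on $\mathcal M$, for every $T$,
\[
X_{v_i^-}\theta_i^++X_{v_i^+}\theta_i^-=2\Psi_i=0 .
\]
This gives five independent relations, and they also annihilate the inhomogeneous terms.

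It suffices to show that the space of relations at $J_0$ has dimension at most $5$. Indeed, $\partial_H\Theta$ is then onto, since a non-zero functional killing its image would give $45$ independent relations. So $\mathcal M$ is a manifold near $J_0$. By semicontinuity of rank, the five relations span all relations at nearby points of $\mathcal M$. The system is therefore solvable and of constant rank there, and its solution of least norm is smooth.

From now on we work at $J_0$ and fix a relation.

{\bf Step 2: the relation does not involve (c).} For a variation $\dot H$, put $\omega_\mu=(H-\lambda_\mu)^{-1}pr_E(\dot He_\mu)\in E$, where the inverse is taken on $E$. The variations of (a) and (b) are
\begin{equation}\label{var}
-\ip g{\omega_\mu}\qquad\text{and}\qquad\dot\Phi_s=\sum_{\deg M_\mu=s}\ip{\omega_\mu}{p}M_\mu(p).
\end{equation}
They vanish if $\dot H$ is supported on $E\times E$ or on $E'\times E'$.

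In the first case the formula $\Psi_i=\sum_\mu(-1)^{\deg M_\mu}M_\mu(e_i)^2/(\lambda_i-\lambda_\mu)$ persists, and its numerators are stationary. Hence $\dot\Psi_i=(200-50)\dot H_{ii}$. In the second case $\dot\Psi_i=\ip{\dot Hv_i^+}{v_i^-}$.

Let $\beta_i^a$ be the coefficient of $\Psi_i$ in $\ell^a$. Taking $T$ supported on $E$ in \eqref{rel} gives $\sum\beta_i^kT_{iik}=0$, so $\beta_i^k=0$. Taking $T$ supported on $E'$ shows that the cubic form
\[
\sum_i\Bigl(\sum_\nu\beta_i^\nu\xi_\nu\Bigr)\ip{v_i^+}{\xi}\ip{v_i^-}{\xi}
\]
vanishes. In coordinates that include the ten forms $\ip{v_i^\pm}{\xi}$, different summands share no monomial. So $\beta_i^\nu=0$.

{\bf Step 3: a B\'ezout identity.} Let $Z=\{g,Hg\}^\perp\cap E$. It contains
\[
z_0=\tfrac12(0,-1,3,-2,0),\qquad z_1=(0,0,1,-2,1),\qquad z_2=(-1,1,1,-1,0).
\]
Their products with $\bar g$ are $1,0,0$. So $\ip{z_0}{p}$ is monic of degree $4$. Also,
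\[
\ip{z_1}{p}=2(t-1)(t-2)\quad\text{and}\quad\ip{z_2}{p}=2(t+3)(t^2+2)
\]
are coprime, whence $\ip{z_1}p\mathcal P_{4s}+\ip{z_2}p\mathcal P_{4s}=\mathcal P_{4s+3}$. The coordinates of $p$ form a basis of $\mathcal P_4$, so $N(p)$ runs through $\mathcal P_{4s}$ as $N$ runs through the forms of degree $s$ on $E$. Therefore every $q\in\mathcal P_{4s+4}$ can be written
\begin{equation}\label{bez}
q=\sum_{l=0}^2\ip{z_l}{p}N_l(p),
\end{equation}
with forms $N_l$ of degree $s$. Here $N_0(p)$ can be any element of $\mathcal P_{4s}$ whose coefficient of $t^{4s}$ equals the coefficient of $t^{4s+4}$ in $q$.

Let $L_s^a$ be the part of $\ell^a$ acting on $\Phi_s$. For $z\in E$ and a form $N$ of degree $s$, write $L^a(z,N)=L_s^a(\ip zpN(p))$. In the next two steps, components of $T$ that are not specified, up to symmetry, are zero.

{\bf Step 4: $L_s^k=0$.} Let $Y$ be a symmetric operator on $E$ with $Yg=0$. Take $T(\cdot,\cdot,e_\mu)=(H-\lambda_\mu)Y(H-\lambda_\mu)$ on $E\times E$. By \eqref{rel} and \eqref{var},
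\[
\sum_kL^k\bigl(Y(H-\lambda_\mu)e_k,M_\mu\bigr)=0 .
\]
Using both twins, we get $\sum_kL^k((YH+Y')e_k,M_\mu)=0$ for any two such operators $Y,Y'$. If $YH+Y'=0$, then $YH$ is symmetric, so $Y$ is diagonal, and $Yg=0$ forces $Y=Y'=0$. Thus the operators $YH+Y'$ form a space of dimension $10+10$, which must be the space of all linear maps $E\to g^\perp\cap E$. So $L^k(z,M_\mu)=0$ for $z\in Z$, and $L_s^k=0$ by \eqref{bez}.

{\bf Step 5: the $L_s^\nu$ depend on five parameters.} For $z\in Z$, put $\Lambda^\nu(z,N)=L^\nu((H-\lambda_\nu)z,N)$. Taking $T(\cdot,e_\mu,e_\nu)=(H-\lambda_\mu)(H-\lambda_\nu)z$ gives
\begin{equation}\label{anti}
\Lambda^\nu(z,M_\mu)=-\Lambda^\mu(z,M_\nu),
\end{equation}
also when $\mu=\nu$. In particular, $\Lambda^\nu=\Lambda^{\nu'}$ for twins $\nu,\nu'$.

Given $\phi\in\mathcal P_{4s-1}$, apply \eqref{bez} to $q=\pi\phi$ with $N_0(p)=(t+\lambda_{\nu'})\phi$. From $(H+t)p=\pi\bar g$ we get, for every $\lambda$,
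\[
\sum_l\ip{(H-\lambda)z_l}{p}N_l(p)=\pi N_0(p)-(t+\lambda)\pi\phi=(\lambda_{\nu'}-\lambda)\pi\phi .
\]
So the equality $\sum_l\Lambda^\nu(z_l,N_l)=\sum_l\Lambda^{\nu'}(z_l,N_l)$ gives $L_s^\nu(\pi\phi)=0$. Hence $L_s^\nu$ is a combination of evaluations at the points $-\lambda_i$. Consequently
\[
\Lambda^\nu(z,N)=\sum_ib_{i,s}^\nu\ip z{e_i}N(e_i),
\]
with numbers $b_{i,s}^\nu$ that determine $L_s^\nu$.

Any two coordinates are independent on $Z$, because no non-zero combination of $g$ and $Hg$ has three zero entries. Apply \eqref{anti} with $M_\mu=\xi_i^s$. It shows that $b_{i,s}^\nu=0$ unless $M_\nu=\xi_i^{3-s}$. It also shows that, for each $i$, the four remaining numbers agree up to fixed signs. This leaves five parameters.

{\bf Step 6: the $L_s^a$ determine the relation.} If they all vanish, \eqref{rel} is a linear dependence among the numbers $T(q_\mu,e_\mu,e_a)$, where $q_\mu=(H-\lambda_\mu)^{-1}g\in E$. These numbers can be prescribed freely, since the $q_\mu$ are pairwise independent. So the relation is zero.
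\end{proof}

It remains to lead the hypersurface $\{P=0\}$ to a saddle point. The final gluing resembles the example for gradient descent in \cite[Remark 6]{MB}.

\begin{proof}[Proof of part 2) of Theorem \ref{Theorem3}]
Let $y_0=-p(0)/\|p(0)\|\in E$, computed at $J_0$. Near $y_0$, the set $W=\{P=0\}$ is a smooth hypersurface. Its unit normal $\mathbf n$ satisfies $\mathbf n(y_0)\in E'$. Choose a hyperplane $\Pi$ through $y_0-\mathbf n(y_0)$ which contains neither $0$ nor $y_0$, and is not parallel to $T_{y_0}W$. The condition
\[
y-\nabla\psi(y)-\sqrt{1-\|\nabla\psi(y)\|^2}\;\mathbf n(y)\in\Pi
\]
is a scalar first order equation for a function $\psi$ on $W$. It holds at $y_0$ when $\nabla\psi=0$, and its derivative in $\nabla\psi$ is non-zero there. A smooth non-characteristic first order Cauchy problem has a smooth local solution \cite[\S3.2]{Evans}. So there is a solution $\psi$ with $\nabla\psi(y_0)=0$. By the same theorem, $\psi$ extends to a function $\varphi$ with $\|\nabla\varphi\|=1$ and $\nabla\varphi(y_0)=\mathbf n(y_0)$. It is defined near a small closed ball $B$ about $y_0$, which misses $0$ and $\Pi$. We then have
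\[
\nabla^2\varphi\,\nabla\varphi=0\ \text{ on }B,\qquad y-\nabla\varphi(y)\in\Pi\ \text{ for }y\in W\cap B .
\]

At $J_0$ the vector $|H|^{-1}g$ has norm greater than $1$. So we can shrink $\mathcal M$ around $J_0$ and choose $\epsilon<1$ such that the following holds for all jets in $\mathcal M$ and all distinct $\delta_j\in(-\epsilon,\epsilon)$. The base point $x$ is outside $B\cup\Pi$, the algorithm takes $j=0$ and $\widehat w=p(t)/\|p(t)\|$ with $t=\delta_0h$, and $x-\widehat w\in B$. By \eqref{land}, also $x-\widehat w\in W$. Lemmas \ref{Lemma4} and \ref{Lemma5} give a function $f_1$ and a set $K$ for this $\mathcal M$.

Take Euclidean coordinates $(\sigma,\eta)\in\R\times\R^{44}$ with $\Pi=\{\sigma=0\}$, and put $f_0=(\sigma^2-1)^2+\|\eta\|^2$. Using cutoff functions, define a $C^3$ function $f$ equal to $f_1+C_1$ near $K$, to $\varphi+C_2$ near $B$, and to $f_0$ near $\Pi$ and outside a compact set. Take $C_2$, and then $C_1$, so large that every unit step from $B$ to $\Pi$, or from $K$ to $B$, passes Armijo's test.

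The degenerate critical points of $f$ form a compact set disjoint from $K\cup B\cup\Pi$. Let $\chi$ be a cutoff function equal to $1$ near this set, with compact support disjoint from $K\cup B\cup\Pi$. By Sard's theorem, $f+\chi\ip v\cdot$ is Morse for almost every small $v$. Replace $f$ by such a function. It has compact sublevels.

By construction $F(K)\subset W\cap B$. On $B$ we have $Hg=0$ and $\|g\|=1$, so $w=g/|\delta_j|$ and $\widehat w=g$. Hence $F(W\cap B)\subset\Pi$. The form of $f_0$ gives $F(\Pi)\subset\Pi$. By parts 1) and 2) of Theorem \ref{Theorem1}, every orbit starting in $K$ therefore converges to the only critical point in $\Pi$, which is a saddle point.
\end{proof}

\section{Conclusions and Future outlook}

The guarantee for Morse functions comes from three elementary facts. Near a non-critical point, each step lowers $f$ by a definite amount. Near a non-degenerate critical point, each step contracts the positive directions and expands the negative ones. For generic hyperparameters, preimages of null sets are null. To have the full guarantee, one should take $c<1/2$, and either draw the truncation radius at random together with the $\delta_j$ or omit the truncation.

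The example for $\rho=1$ is only $C^3$, and no attempt was made to minimise its dimension. We do not know whether a prescribed radius can fail for a $C^\infty$ or real analytic Morse function.

\end{document}
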